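# Curriculum Design for Trajectory-Constrained Agents: The Exact Rollout Complexity of REINFORCE

Claude

*Autonomous unpublished manuscript*

## Abstract

A curriculum that tightens a cost budget as the agent improves can remove the exponential price of sparse rewards. Tzannetos, Kamalaruban and Singla (2025) made this precise on a binary-tree Markov decision process (MDP) of depth $H$, with a bound of $\mathcal O(H^3)$ rollouts. We lower the bound to $\mathcal O(H\ln H)$ and determine the leading constant. Our student is plain REINFORCE with a constant step size $\eta\le1$ and one rollout per update. Our teacher is theirs, randomized between two adjacent budgets so that the success rate equals a fixed threshold $\beta$. With $\rho=(1-e^{-\eta})/\eta$ and $\beta<\rho$, reaching error $\epsilon$ at every node of the optimal path takes
$$(1+o(1))\left(\frac{H\ln H}{\eta\,\beta\ln(\rho/\beta)}+\frac1{\eta\epsilon}\right)$$
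rollouts. For $\beta>\rho$ it takes $H^{1+\Omega(1)}$ rollouts. The best threshold is $\rho/e$, and no teacher with rewards in $[0,1]$ is asymptotically faster by more than a factor $1+\eta$. We also give a finite-depth confidence bound, and a logarithmic bound on constraint violations for a teacher that only uses samples.

## 1 Introduction

An agent that is rewarded only when its whole trajectory meets a strict budget may train for a long time without seeing any reward. Tzannetos, Kamalaruban and Singla [1] address this with a teacher that picks the tightest budget the current policy can meet with a prescribed probability. They apply it to navigation tasks and to shortening the reasoning of language models.

Their main theorem concerns a binary tree of depth $H$. It states that with thresholds $\beta_t=\frac12(1-\epsilon)^{t-1}$, an $\epsilon$-suboptimal policy is found with probability $1-\delta$ after
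$$\sum_{t=1}^H\frac{\ln(2/\delta)}{2\epsilon^2(1-\epsilon)^{t-1}}\tag{1}$$
rollouts. This is $\mathcal O(H^3)$ for $\epsilon=2/(H+1)$, against $2^H$ without a curriculum. Since $(1-\epsilon)^{-k}\ge1+\epsilon^2k^2/2$, the sum (1) is $\Omega((H^3+H/\epsilon^2)\ln(2/\delta))$ for every $\epsilon$. The proof leaves the student's update rule unspecified, whereas the experiments in [1] use REINFORCE with a fixed threshold. We therefore ask: *how many rollouts does REINFORCE need under a budget curriculum, and could another teacher do better?*

Our contributions are the following.

1. We determine the asymptotic rollout complexity with its leading constant, and locate the threshold at which it stops being near-linear (Theorem 1).
2. We replace (1) by $\mathcal O((H\ln H+1/\epsilon)\ln(2/\delta))$ at every depth (Theorem 2).
3. We show that REINFORCE needs $(1-o(1))(e/\eta)H\ln H$ rollouts under every adaptive choice of trajectory rewards in $[0,1]$ (Theorem 3).
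4. We give a near-linear guarantee for a teacher that samples a constant number of rollouts per step and has no access to exact values (Theorem 4).

### 1.1 Related Work

**Provable benefits of curricula.** The closest work is [1], from which we take the environment, the accuracy criterion and the teacher. We know of no later improvement of its theorem. Bu et al. [2] obtain polynomial bounds on reasoning trees for curricula over depths or hints. Rajaraman et al. [3] study the adaptive selection of prompts. Mousavi-Hosseini and Erdogdu [4] obtain query bounds linear in the sequence length using process rewards, whereas our student receives one bit per trajectory. Vastola and Rajan [5] optimize a curriculum for the averaged dynamics of REINFORCE in a Gaussian control model.

**Stochastic softmax policy gradient.** Mei et al. [6] observed that softmax updates commit to an action at rate at most $1/t$. Lemma 1 below is an explicit form of that fact. Functions of the logits serve as potentials in the bandit analyses of Baudry et al. [7] and Lattimore [8], and [7] finds a step-size threshold between logarithmic and polynomial regret. We borrow this general idea. Our new ingredients are a drift inequality that couples all $H$ levels through the teacher, and a matching lower bound.

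**Randomized search heuristics.** Training on the best quantile of samples goes back to the cross-entropy method [9]. The ordered tree resembles the BinaryValue and LeadingOnes benchmarks. On LeadingOnes, the compact genetic algorithm has an $\mathcal O(H^2\log^3H)$ bound [10], and a variant with significance tests has an $\mathcal O(H\log H)$ bound [11]. A success rate of $1/e$ is optimal for controlling mutation rates on that benchmark [12]. These results concern other update rules. From this literature we use additive drift arguments [13] and the notion of genetic drift, meaning the random movement of parameters that receive no signal [14].

## 2 Formal Setup

**Binary-tree environment.** As in [1], a rollout starts at the root of a complete binary tree of depth $H$ and chooses Left or Right until it reaches a leaf. Trajectory costs are assumed to increase strictly from the leftmost leaf to the rightmost. Under budget $\alpha$, the reward is $1$ if the cost is at most $\alpha$, and $0$ otherwise. We divide out the discount factor $\gamma^H$ common to all rewards, which only rescales $\eta$ and $\beta$. The target budget $\alpha^*$ admits only the leftmost leaf. *Node $h$* denotes the node at depth $h$ on the leftmost path.

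**Student.** Each internal state $s$ has a logit $\theta(s)$, initially $0$, and $\pi(\text{Left}\mid s)=1/(1+e^{-\theta(s)})$. At step $t=1,2,\dots$, the student draws one rollout from $\pi_t$ and receives a reward $R_t$. For every state-action pair $(s,a)$ on the rollout, it makes the REINFORCE update [15]
$$\theta(s)\leftarrow\theta(s)+\eta R_t\big(\mathbf 1[a=\text{Left}]-\pi_t(\text{Left}\mid s)\big).\tag{2}$$
Throughout, $0<\eta\le1$. The rule treats the two actions symmetrically.

**Performance evaluation.** For $0<\epsilon<1/2$, a policy is *$\epsilon$-suboptimal* if it chooses Left with probability at least $1-\epsilon$ at each of the nodes $0,\dots,H-1$. This is the criterion of [1]. We use three quantities:

- $T_\epsilon$ is the first $t$ for which $\pi_{t+1}$ is $\epsilon$-suboptimal.
- $T_{\rm hit}$ is the first step whose rollout reaches the leftmost leaf. Note that $T_{\rm hit}\le T_\epsilon$.
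- $V_t$ is the probability of that leaf under $\pi_t$, which is the value at deployment.

## 3 The Randomized Curriculum Strategy

Section 3.1 defines the teachers, and Section 3.2 states their guarantees.

### 3.1 Curriculum Strategy

**Formalization of the strategy.** Let $F_t(\alpha)$ be the probability under $\pi_t$ of a cost at most $\alpha$, and fix $\beta\in(0,1)$. The teacher of [1] selects
$$\alpha_t^+=\min\{\alpha\ge\alpha^*:F_t(\alpha)\ge\beta\}.$$
If $\alpha_t^+=\alpha^*$, our teacher does the same. Otherwise $\alpha_t^+$ is the cost of a leaf. Let $\alpha_t^-\ge\alpha^*$ be a budget that admits one leaf fewer. The *randomized teacher* uses $\alpha_t^+$ with probability
$$\frac{\beta-F_t(\alpha_t^-)}{F_t(\alpha_t^+)-F_t(\alpha_t^-)},$$
and $\alpha_t^-$ otherwise. The success probability is then exactly $\max\{\beta,V_t\}$.

Some change to the rounding is needed for REINFORCE with a fixed threshold. If the teacher always uses $\alpha_t^+$, the expected time to reach the target budget is infinite for large $H$ (Appendix F).

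**Sample-based implementation.** Like the theorem in [1], the teacher above uses the exact function $F_t$. The *sampled teacher*, a version of Algorithm 2 in [1], does not. Every rollout gets an independent uniform tag in $[0,1]$, and rollouts are ordered by cost, with ties broken by tag. At each step the teacher draws $N$ fresh rollouts from $\pi_t$. The student's rollout is rewarded if it precedes the $m$-th of these or meets the target budget.

### 3.2 Theoretical Analysis

Write
$$\rho=\frac{1-e^{-\eta}}{\eta},\qquad \mu=\beta\ln\frac\rho\beta .$$

**Theorem 1.** *Fix $\eta\in(0,1]$ and $\beta\in(0,1)$, use the randomized teacher, and let $H\to\infty$.*

*(a) If $\beta<\rho$, then for every sequence $\epsilon=\epsilon_H\in(0,1/2)$,*
$$T_\epsilon\Big/\left(\frac{H\ln H}{\eta\mu}+\frac1{\eta\epsilon}\right)\longrightarrow1\quad\text{in probability and in }L^1 .$$

*(b) If $\beta=\rho$, then $T_{\rm hit}/(H\ln H)\to\infty$ in probability. If $\beta>\rho$, there is $c>0$ with $\mathbb P[T_{\rm hit}\le H^{1+c}]\to0$.*

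*Proof sketch.* Let $\theta_h$ be the logit at node $h$, and set $\Psi=\sum_h(\theta_h-e^{-\theta_h})$. Until the target budget is reached, $\Psi$ gains at least $\eta\mu$ per step in expectation, whatever the current policy. In $t$ steps it can gain at most $H+H\ln(1+\eta t)$. Comparing these quantities gives the first term, and training at the target budget gives the second.

For the lower bound, faster progress would leave the recently learned nodes inaccurate. Most nodes would then be reached with probability below $\beta/\rho$ during their first visits. At such nodes, genetic drift produces long runs of wrong turns, which together use more rollouts than the assumed training time allows. Appendices B–D give the full proof.

At the accuracy $\epsilon=2/(H+1)$ of [1], the complexity for $\beta<\rho$ is thus $(1+o(1))H\ln H/(\eta\mu)$. The next theorem holds at every depth and keeps the logarithmic dependence on $\delta$ in (1).

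**Theorem 2.** *Let $H\ge1$ and $\beta<\rho$, and use the randomized teacher. With probability at least $1-2e^{-\mu^2/(16\eta)}$, the policy is $\epsilon$-suboptimal after*
$$\left\lceil\frac{8H\ln(2H/\mu)}{\eta\mu}\right\rceil+\left\lceil\frac2{\eta\beta^2\epsilon}\right\rceil$$
*rollouts and remains so. In particular, for $\beta=1/2$ and $\eta=1/(1600\ln(2/\delta))$, a total of $\mathcal O((H\ln H+1/\epsilon)\ln(2/\delta))$ rollouts suffices with probability at least $1-\delta$.*

We next allow an arbitrary teacher. It may know the environment and choose any $R_t\in[0,1]$ after seeing the history and the current rollout.

**Theorem 3.** *Fix $\eta\in(0,1]$. For every such teacher, with probability $1-\mathcal O(\ln H/H)$,*
$$T_{\rm hit}\ge\frac e\eta H(\ln H-\ln\ln H-3)\qquad\text{and}\qquad T_\epsilon\ge(1-o(1))\left(\frac{eH\ln H}\eta+\frac1{\eta\epsilon}\right).$$

The rate $\mu$ is largest at $\beta=\rho/e$, where it equals $\rho/e$. Theorems 1 and 3 then differ by a factor of at most $1/\rho\le1+\eta$. So for small step sizes, a budget curriculum with success rate $1/e$ is essentially optimal among all trajectory rewards in $[0,1]$. As $\eta\to0$, the threshold $1/2$ used in the experiments of [1] loses only a factor $2/(e\ln2)\approx1.06$.

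**Theorem 4.** *Use the sampled teacher with $1\le m\le N$. Put $\nu=\frac{m(N+1-m)}{(N+1)(N+2)}$ and let $\eta\le\nu$. For every $T\ge1$,*
$$\mathbb E\sum_{t=1}^T(1-V_t)\le\frac{2H}{\eta\nu}\big(1+\ln(1+\eta T)\big).$$
*The expected number of rollouts until the deployment value reaches $1-\epsilon$, including the teacher's rollouts, is at most $\frac{8(N+1)H}{\eta\nu\epsilon}\ln\frac{2H}{\nu\epsilon}$.*

For example, take $N=m=1$ and $\eta=1/6$. In expectation, at most $72H(1+\ln(1+T/6))$ of the student's first $T$ rollouts violate the target constraint.

## 4 Concluding Discussions

We determined the rollout complexity of REINFORCE under a budget curriculum on the binary-tree MDP. It is near-linear in the depth, and for small step sizes other teachers can improve it only slightly.

The results have three limitations. First, they use the cost ordering of [1] and a tabular policy. Shared parameters, larger action sets and reward baselines need further analysis. Second, the lower bounds concern update (2). A student designed specifically for this tree can remove the logarithm (Appendix F). Third, at a fixed step size we do not know whether some teacher closes the factor $1/\rho$ between Theorems 1 and 3.

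## A Table of Contents

- Appendix B proves the growth and drift lemmas.
- Appendix C proves Theorems 2 and 4 and the upper bound in Theorem 1.
- Appendix D proves the lower bounds in Theorem 1.
- Appendix E proves Theorem 3.
- Appendix F treats the deterministic teacher.

## B Growth and Drift Lemmas

**Notation.** For the current policy and $0\le h<H$, let $p_h$ be the probability of Left at node $h$, and put
$$q_h=1-p_h,\qquad u_h=e^{\theta_h}=p_h/q_h,\qquad w_h=1/u_h .$$
Let $D$ be the depth of a rollout's first Right turn, with $D=H$ if there is none. Then $P_h:=\mathbb P[D\ge h]=\prod_{j<h}p_j$, and $P_H$ is the deployment value. Define $r(x)=\int_0^1e^{-xs}\,ds$. This function is decreasing and satisfies $r(\eta)=\rho$ and $r(x)\ge1-x/2$.

**Lemma 1.** *For rewards in $[0,1]$, a visit to node $h$ increases each of $u_h$ and $w_h$ by at most $\eta$. Hence, after at most $n$ visits with nonzero reward, $u_h,w_h\le1+\eta n$ and $q_h\ge1/(2+\eta n)$.*

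*Proof.* Only a Left turn can increase $u=u_h$. Since $e^x\le1/(1-x)$ for $x<1$, the new value is at most
$$ue^{\eta/(1+u)}\le u+\frac{\eta u}{1+u-\eta}\le u+\eta .$$
The claim for $w_h$ is symmetric. ∎

Let $\Psi_t$ be the value of $\sum_{h<H}(\theta_h-w_h)$ after $t$ steps. Since $\Psi_0=-H$, Lemma 1 gives
$$\Psi_t-\Psi_0\le H\big(1+\ln(1+\eta t)\big).\tag{3}$$
Also, $u_{H-1}$ must rise from $1$ to at least $1/\epsilon-1$, and it rises only on rollouts that reach the leftmost leaf. Therefore
$$T_\epsilon\ge T_{\rm hit}-1+(1/\epsilon-2)/\eta.\tag{4}$$

Say that a binary reward $R$ has *level* $b\in[P_H,1]$ if
$$\mathbb P[R=1,\ D\ge h]=\min\{b,P_h\}\qquad(0\le h\le H).\tag{5}$$
A fixed budget $\alpha\ge\alpha^*$ has level $F_t(\alpha)$, because both events in (5) are initial segments of the ordered leaves. No $P_h$ lies strictly between $F_t(\alpha_t^-)$ and $F_t(\alpha_t^+)$, so $\min\{\cdot,P_h\}$ is affine on that interval. Hence the randomized teacher has level $\max\{\beta,P_H\}$.

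**Lemma 2.** *For every policy and every reward of level $b$, the one-step change of $\Psi$ satisfies*
$$\mathbb E[\Delta\Psi]\ge\eta\,b\ln(\rho/b)\tag{6}$$
*and*
$$\mathbb E[\Delta\Psi]\ge\eta\big(b\ln(1/b)-(1-\rho)(1-P_H)\big).\tag{7}$$

*Proof.* Consider one node and omit its index. A rewarded Left turn raises $\theta-w$ by $\eta q+w(1-e^{-\eta q})=\eta g$. A rewarded Right turn lowers it by $\eta p+w(e^{\eta p}-1)=\eta\ell$. Here
$$g=q+\frac{q^2}p\,r(\eta q),\qquad \ell=p+q\,r(-\eta p).$$
We have $1/2\le r(\eta q)\le1$ and $\ln(1/p)=\sum_{k\ge1}q^k/k\le q+q^2/(2p)$. We also have $1\le r(-\eta p)\le e^p$ and $qe^p\le1$. Consequently,
$$\ln(1/p)\le g\le w,\qquad1\le\ell\le2.\tag{8}$$
Using $qe^p\le1$ again,
$$q\ell-pg=q\int_0^1qe^{\eta ps}(1-e^{-\eta s})\,ds\le q(1-\rho).\tag{9}$$

Choose $f\in\{0,\dots,H-1\}$ with $P_{f+1}\le b\le P_f$. By (5), the rewarded turns have the following probabilities.

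| Node | Rewarded Left | Rewarded Right |
|---|---|---|
| $h<f$ | $b$ | $0$ |
| $h=f$ | $P_fp_f$ | $P_fq_f-(P_f-b)$ |
| $h>f$ | $P_hp_h$ | $P_hq_h$ |

Since $\sum_{h\ge f}P_hq_h=P_f-P_H$, inequalities (8) and (9) give
$$\begin{aligned}\mathbb E[\Delta\Psi]/\eta&=b\sum_{h<f}g_h+(P_f-b)\ell_f+\sum_{h\ge f}P_h(p_hg_h-q_h\ell_h)\\&\ge b\ln(1/P_f)+(P_f-b)-(1-\rho)(P_f-P_H).\end{aligned}$$
For (6), drop the term $(1-\rho)P_H$ and use $\rho P_f-b\ge b\ln(\rho P_f/b)$. For (7), use $P_f-b\ge b\ln(P_f/b)$ and $P_f\le1$. ∎

**Lemma 3.** *Let $y\ge e$ and $x\ge0$. If $x\ge4y\ln y$, then $x>y(1+\ln(1+x))$. If $x\le y(1+\ln(1+x))$, then $x\le4y\ln y$ and $x\le y(\ln y+\ln\ln y+3)$.*

*Proof.* The function $(1+\ln(1+x))/x$ is decreasing. At $x=4y\ln y$ we have $1+x<ey^2$, so $1+\ln(1+x)<2+2\ln y\le x/y$. This proves the first two inequalities. For the last one, substitute $1+x\le5y\ln y$ into the hypothesis. ∎

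## C Proofs of the Upper Bounds

For the randomized teacher, let $\tau=\min\{t\ge0:V_{t+1}\ge\beta\}$. Steps $1,\dots,\tau$ have level $\beta$, so each has drift at least $\eta\mu$ by (6).

At step $\tau+1$ the budget is $\alpha^*$. Only the leftmost rollout is then rewarded, so no $p_h$ decreases. Thus the budget stays at $\alpha^*$, and $p_h\ge P_H\ge\beta$ from then on. Each further reward changes $u_h$ to $u_he^{\eta q_h}\ge u_h+\eta p_h$. After $j$ rewards following time $\tau$, we therefore have
$$q_h\le\frac1{1+\eta\beta j}\qquad\text{for all }h<H.\tag{10}$$

**Upper bound in Theorem 1(a).** Sum the drift up to $\tau\wedge n$, and apply (3) and Jensen's inequality. The quantity $x=\eta\,\mathbb E[\tau\wedge n]$ then satisfies $\mu x\le H(1+\ln(1+x))$. Since $\mu\le1/e$, Lemma 3 applies with $y=H/\mu$. Letting $n\to\infty$ gives
$$\mathbb E\tau\le\frac H{\eta\mu}\left(\ln\frac H\mu+\ln\ln\frac H\mu+3\right).$$

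In the rest of this proof, constants may depend on $\eta$ and $\beta$. By (10), $J$ rewards after time $\tau$ give
$$u_h\ge\eta\sum_{j=0}^{J-1}\left(1-\frac1{1+\eta\beta j}\right)=\eta J-\mathcal O(\ln(2+J)).$$
So a deterministic number $J=1/(\eta\epsilon)+\mathcal O(\ln(1/\epsilon))$ of rewards suffices. The conditional mean waiting time for reward $j+1$ is
$$\frac1{P_H}\le1+\frac{1-P_H}\beta\le1+\frac1\beta\min\left\{1,\frac H{1+\eta\beta j}\right\}.$$
Using $\min\{1,z\}\le\sqrt z$ and summing over $j<J$ gives $1/(\eta\epsilon)+\mathcal O(\sqrt{H/\epsilon})$. Finally, $\sqrt{H/\epsilon}\le(H\ln H+1/\epsilon)/\sqrt{\ln H}$. Hence, uniformly in $\epsilon$,
$$\mathbb ET_\epsilon\le(1+o(1))\left(\frac{H\ln H}{\eta\mu}+\frac1{\eta\epsilon}\right).\tag{11}$$
∎

**Proof of Theorem 2.** We use Freedman's inequality [16] in the following form. If martingale differences are bounded above by $c$ and their conditional variances sum to at most $v$, then their sum is at least $a>0$ with probability at most $\exp(-a^2/(2v+2ca/3))$.

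Let $t=\lceil8H\ln(2H/\mu)/(\eta\mu)\rceil$, so that $\eta t\ge8$. A rollout leaves the leftmost path at most once. Thus (8) gives
$$-2\eta\le\Delta\Psi\le\eta Y,\qquad\text{where } Y=\sum_hw_h\mathbf 1[D>h].$$
Condition on the current policy. Since $P_{h+1}w_h=P_hq_h$, we have $\mathbb EY\le1$. Since $\sum_{j>h}P_jq_j\le P_{h+1}$, we also have
$$\mathbb EY^2=\sum_hP_hq_hw_h+2\sum_hw_h\sum_{j>h}P_jq_j\le\max_hw_h+2 .$$
By Lemma 1, in each of the first $t$ steps the conditional second moment of $\Delta\Psi$ is at most $\eta^2(\mathbb EY^2+4)\le\eta^2(7+\eta t)$.

The martingale differences $(\mathbb E[\Delta\Psi_i\mid\text{past}]-\Delta\Psi_i)\mathbf 1[i\le\tau]$ are at most $3\eta$. On $\{\tau>t\}$, their sum over $i\le t$ is at least
$$\eta\mu t-H(1+\ln(1+\eta t))\ge\eta\mu t/2,$$
by (3) and Lemma 3 with $y=2H/\mu$. Therefore
$$\mathbb P[\tau>t]\le\exp\left(-\frac{\mu^2t}{8(7+\mu/2+\eta t)}\right)\le e^{-\mu^2/(16\eta)} .$$

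The number of rewards in the $\lceil2/(\eta\beta^2\epsilon)\rceil$ steps after $\tau$ dominates a binomial variable with mean at least $2/(\eta\beta\epsilon)$. By Chernoff's bound, it is below $1/(\eta\beta\epsilon)$ with probability at most $e^{-1/(4\eta\beta\epsilon)}\le e^{-\mu^2/(16\eta)}$. Otherwise (10) gives $q_h\le\epsilon$ from then on.

For the last claim, note that $\rho\ge1-1/e$. So $\beta=1/2$ gives $\mu>1/10$, and the stated $\eta$ makes the failure probability at most $\delta$. ∎

**Proof of Theorem 4.** Assign each rollout the position
$$X=\pi_t(\text{cheaper leaves})+\text{tag}\cdot\pi_t(\text{its leaf}).$$
Positions are independent and uniform on $[0,1]$. Almost surely they respect the teacher's order, and $\{D\ge h\}=\{X\le P_h\}$. The $m$-th smallest of the teacher's positions, $B$, has law $\mathrm{Beta}(m,N+1-m)$, so $\mathbb E[B(1-B)]=\nu$.

Given $B$, the reward is $\mathbf 1[X\le b]$ with $b=\max\{B,V_t\}$, so it has level $b$. Moreover,
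$$b\ln(1/b)\ge b(1-b)\ge B(1-B)(1-V_t).$$
Since $1-\rho\le\eta/2\le\nu/2$, inequality (7) gives drift at least $\eta\nu(1-V_t)/2$. Summing and using (3) proves the first claim.

Until the value reaches $1-\epsilon$, the drift is at least $\eta\nu\epsilon/2$. Apply the stopping argument used for $\tau$, now with $y=2H/(\nu\epsilon)$ in Lemma 3. The expected number of steps is at most $4y\ln y/\eta$, and each step uses $N+1$ rollouts. ∎

## D Proof of the Lower Bounds in Theorem 1

We first show that a node receiving too weak a signal makes polynomially many wrong turns in expectation.

**Lemma 4.** *Fix $A\in(1,1/\rho)$. A single logit starts at $0$ and receives $n$ updates (2) with reward $1$. Suppose that each update is a Left turn with conditional probability at most $Ap$, where $p=1/(1+e^{-\theta})$ is the current policy probability. There are $\kappa\in(0,1)$, $c>0$ and $n_0$, depending only on $A$ and $\eta$, such that for $n\ge n_0$ the expected number of Right turns is at least $cn^{1-\kappa}$.*

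*Proof.* By continuity, choose $\kappa\in(0,1)$ with $Ar(\kappa\eta)<1$. Choose $\bar w\ge1$ with $A/(1+\bar w)\le1-Ar(\kappa\eta)$. When $w=e^{-\theta}>\bar w$,
$$\begin{aligned}\frac{\mathbb E[\Delta(w^\kappa)\mid\text{past}]}{w^\kappa}&\ge(1-Ap)(e^{\kappa\eta p}-1)-Ap(1-e^{-\kappa\eta})\\&\ge\kappa\eta p\big(1-Ap-Ar(\kappa\eta)\big)\ge0.\end{aligned}\tag{12}$$

Note that $A<1/(1-1/e)<2$. So whenever $w\ge1$, a Right turn has probability at least $c_0=1-A/2>0$. It raises $w$ by at least $\eta wp\ge\eta/2$. With probability at least $c_0^{n_0}$, the first $n_0=\lceil4\bar w/\eta\rceil$ turns are all Right, which leaves $w\ge2\bar w$.

Condition on this event, and stop when $w\le\bar w$. By (12), the stopped process $w^\kappa$ is a submartingale. Lemma 1 then gives
$$(2\bar w)^\kappa\le\bar w^\kappa+(1+\eta n)^\kappa\,\mathbb P[\text{not stopped by update }n].$$
Hence there is $c_1>0$ such that, with unconditional probability at least $c_1n^{-\kappa}$, we have $w\ge1$ before each of the $n$ updates. Each update is therefore a Right turn with probability at least $c_0c_1n^{-\kappa}$. ∎

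**Step 1: An auxiliary process.** Up to time $\tau$, each step is rewarded with probability $\beta$, whatever the policy. Unrewarded steps change nothing. By (5), a rewarded rollout that reaches node $h$ turns Left with probability
$$\lambda_h=\frac{\min\{\beta,P_{h+1}\}}{\min\{\beta,P_h\}}\le p_h\max\{1,P_h/\beta\}.\tag{13}$$

Define a process on $(\theta_0,\dots,\theta_{H-1})$ that starts at zero and runs forever in *rounds*. In each round a walker starts at node $0$. At node $h$ it turns Left with probability $\lambda_h$, computed at the start of the round. It stops at its first Right turn or at the leaf. The visited logits are then updated with reward $1$.

Let $M_t$ count the successes in $t$ independent Bernoulli$(\beta)$ trials, independent of the rounds. We can couple the two processes so that, for $t\le\tau$, the path logits after $t$ training steps equal those after $M_t$ rounds.

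Generate the turn at the $i$-th visit to node $h$ from an independent uniform variable $U_{h,i}$, and let $\mathcal G_h=\sigma(U_{j,i}:j<h,\ i\ge1)$. The probability $\lambda_j$ depends only on $\theta_0,\dots,\theta_j$. Hence the entire trajectory of $P_h$, and the set of rounds that visit node $h$, are $\mathcal G_h$-measurable.

Let $n=n_H\to\infty$ with $n\le\lceil H^{1/4}\rceil$, to be chosen below. Put $L=H-\lceil\sqrt H\rceil$. Let $s_h$ be the round of the $n$-th visit to node $h$, or $\infty$ if there is none. Then $s_0\le s_1\le\dots\le s_{H-1}$.

**Step 2: Reduction to $s_L$.** Through round $s_L$, each node $h\ge L$ has at most $n$ visits. By Lemma 1, during these rounds
$$P_H\le z:=\exp\big(-\sqrt H/(2+\eta n)\big)=o(H^{-2}).$$
For large $H$ we have $z<\beta$. So on $\{M_t\le s_L\}$, the coupling gives $\tau>t$ and $V_i\le z$ for all $i\le t$. A union bound over the steps with $V_i\le z$ yields
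$$\mathbb P[T_{\rm hit}\le t]\le\mathbb P[M_t>s_L]+tz.\tag{14}$$

**Step 3: Starved nodes are expensive.** Fix $A\in(1,1/\rho)$, and take $\kappa$ and $c$ from Lemma 4. Call node $h$ *starved* if $s_h<\infty$ and $P_h\le A\beta$ at the start of every round up to and including $s_h$. This event is $\mathcal G_h$-measurable.

Let $X_h\in[0,n]$ count the Right turns in the first $n$ visits to node $h$, or in all its visits if there are fewer. This variable is $\mathcal G_{h+1}$-measurable. Conditionally on $\mathcal G_h$, the variables $U_{h,i}$ remain independent and uniform. So (13) and Lemma 4 give $\mathbb E[X_h\mid\mathcal G_h]\ge cn^{1-\kappa}$ whenever $h$ is starved.

The martingale sum $\sum_{h\le L}(X_h-\mathbb E[X_h\mid\mathcal G_h])$ has variance at most $Hn^2=o(H^2)$. Each round has at most one Right turn, so $\sum_{h\le L}X_h\le s_L$. By Chebyshev's inequality, with probability $1-o(1)$,
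$$cn^{1-\kappa}\cdot\#\{h\le L:h\text{ is starved}\}\le s_L+H.\tag{15}$$

**Step 4: The case $\beta>\rho$.** Take $A=1/\beta$ and $n=\lceil H^{1/4}\rceil$. If $s_L<\infty$, every node $h\le L$ is starved. So (15) gives $s_L\ge H^{1+(1-\kappa)/8}$ with probability $1-o(1)$. Since $M_t\le t$, inequality (14) proves the second claim of Theorem 1(b).

**Step 5: The case $\beta\le\rho$.** Take any $A\in(1,1/\rho)$, and put
$$\Lambda=\ln\frac1{A\beta}>0,\qquad n=\big\lceil(\ln H)^{2/(1-\kappa)}\big\rceil .$$
Fix $0<a<1/(\eta\Lambda)$. We show that for large $H$, inequality (15) is incompatible with $s_L\le aH\ln H$.

Suppose both hold. Then only $\mathcal O(H/\ln H)$ nodes $h\le L$ are starved. So the set $G$ of non-starved nodes with $H/\ln H\le h\le L$ has size $(1-o(1))H$.

For each $h\in G$, some round up to $s_h$ starts with $P_h>A\beta$. At that moment $\sum_{j<h}q_j\le\ln(1/P_h)<\Lambda$, and node $h-i$ has had at most $n+s_h-s_{h-i}$ visits. Let $I$ be the set of integers in $[n,H/\ln H]$. Lemma 1 gives
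$$\sum_{i\in I}\frac1{2+\eta n+\eta(s_h-s_{h-i})}\le\Lambda\qquad(h\in G).\tag{16}$$
For each $i\in I$, monotonicity and telescoping give
$$\sum_{h\in G}(s_h-s_{h-i})\le\sum_{h=i}^L(s_h-s_{h-i})\le is_L\le iaH\ln H .$$
Sum (16) over $G$, and apply the Cauchy–Schwarz inequality for each $i$:
$$\Lambda H\ge\sum_{i\in I}\frac{|G|^2}{H(2+\eta n)+\eta iaH\ln H}=\frac{(1-o(1))H}{\eta a\ln H}\sum_{i\in I}\frac1i=\frac{(1-o(1))H}{\eta a}.$$
Here we used $2+\eta n\le3i$ and $\sum_{i\in I}1/i=(1-o(1))\ln H$. This contradicts $a<1/(\eta\Lambda)$.

Thus $s_L>aH\ln H$ with probability $1-o(1)$. Since $M_t/t\to\beta$ in probability, (14) gives
$$\mathbb P[T_{\rm hit}\le a'H\ln H]\to0\qquad\text{for every }a'<\frac1{\eta\beta\Lambda}.$$
As $A\uparrow1/\rho$, we have $\beta\Lambda\downarrow\mu$. If $\beta=\rho$, then $\mu=0$, which completes Theorem 1(b).

If $\beta<\rho$, let $Q_H\ge0$ be the ratio in Theorem 1(a). By the last display and (4), $\mathbb P[Q_H<1-x]\to0$ for each $x>0$. By (11), $\limsup\mathbb EQ_H\le1$. Therefore
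$$\mathbb E|Q_H-1|=\mathbb EQ_H-1+2\,\mathbb E(1-Q_H)_+\to0 .$$
This completes the proof of Theorem 1. ∎

## E Proof of Theorem 3

Let $\Theta=\sum_{h<H}\theta_h$. One step changes $\Theta$ by $\eta RZ\le\eta Z_+$, where
$$Z=\sum_{h<H}\mathbf 1[D\ge h]\big(\mathbf 1[D>h]-p_h\big)=\sum_{h<D}q_h-p_D,$$
with the convention $p_H=0$.

Condition on the current policy. The terms of the first sum are martingale differences in $h$, so $\mathbb EZ^2=\sum_hP_hp_hq_h\le1$. Raising $D$ from $d$ to $d+1$ changes $Z$ by $1-p_{d+1}\ge0$. Hence $\{Z>0\}=\{D\ge k\}$ for some $k$. Given $D\ge k$, the terms with $h\ge k$ have mean zero. Thus
$$\mathbb EZ_+=P_k\sum_{h<k}q_h\le P_k\ln(1/P_k)\le1/e .$$

Let $t=\lfloor(e/\eta)H(\ln H-\ln\ln H-3)\rfloor$. Apply Doob's maximal inequality to the martingale with differences $\eta(Z_+-\mathbb E[Z_+\mid\text{past}])$. With probability at least $1-\eta^2t/H^2$, throughout the first $t$ steps,
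$$\Theta\le\eta t/e+H\le H(\ln H-\ln\ln H-2).$$
By convexity, for large $H$ any policy satisfying this bound has
$$\ln\frac1{P_H}=\sum_{h<H}\ln(1+e^{-\theta_h})\ge H\ln\left(1+\frac{e^2\ln H}H\right)\ge3\ln H .$$
Therefore $\mathbb P[T_{\rm hit}\le t]\le\eta^2t/H^2+t/H^3=\mathcal O(\ln H/H)$. The bound on $T_\epsilon$ follows from (4). ∎

## F The Deterministic Teacher

**REINFORCE with a fixed threshold.** The following result explains the randomization in Section 3.1. As before, $\tau=\min\{t\ge0:V_{t+1}\ge\beta\}$.

**Proposition 1.** *Fix $\eta\in(0,1]$ and $\beta\in(0,1)$, and let the teacher always use $\alpha_t^+$. For every sufficiently large $H$, there is $c=c(H,\eta,\beta)>0$ with $\mathbb P[\tau>t]\ge c/\ln t$ for all large $t$. In particular, $\mathbb E\tau=\infty$.*

*Proof.* Up to time $\tau$, the two cheapest leaves are both rewarded. So $\theta_{H-1}$, stopped at $\tau$, is a martingale. At time $\tau$ it is at least $\bar\theta=\ln(\beta/(1-\beta))$.

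When $w_{H-1}\ge1$, a rollout to the second leaf raises $w_{H-1}$ by at least $\eta/2$. Hence there is $k=k(\eta,\beta)$ such that $\theta_{H-1}\le\bar\theta-1$ if the first $k$ rollouts all reach that leaf. For large $H$, Lemma 1 ensures $\tau>k$. Condition on this event, which has positive probability. For $t\ge k$, optional stopping and Lemma 1 give
$$\bar\theta-1\ge\bar\theta\,\mathbb P[\tau\le t]-\ln(1+\eta t)\,\mathbb P[\tau>t].$$
So the conditional probability of $\tau>t$ is at least $1/(\bar\theta+\ln(1+\eta t))$. ∎

**A student designed for the tree.** For comparison, we record an elementary observation about the teacher of [1] with its own thresholds $\beta_t=\frac12(1-\epsilon)^{t-1}$.

At stage $t$, let the student play the correct action with probability $1-\epsilon$ at nodes $0,\dots,t-2$, and uniformly elsewhere. Then $P_t=\beta_t$, so the teacher rewards exactly the rollouts with $D\ge t$. The first rollout to reach node $t-1$ reveals the correct action there and ends the stage. For $\epsilon=2/(H+1)$, each rollout does so with probability at least $(1-\epsilon)^{H-1}\ge e^{-2}$. By Chernoff's bound, $\mathcal O(H+\ln(1/\delta))$ rollouts suffice with probability $1-\delta$.

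The dependence on $H$ is optimal by a standard counting argument (compare [17]). Suppose the action names are swapped uniformly at random at each node, and the student's only feedback is the binary reward. For a fixed random seed, $T$ rollouts allow at most $2^T$ outputs. Each output is $\epsilon$-suboptimal for at most one of the $2^H$ possible optimal paths. So the success probability is at most $2^{T-H}$.
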